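# A short proof of the iteration bound for a predictor-corrector interior-point algorithm for $P_*(\kappa)$-weighted horizontal linear complementarity problem, with a corrected target update

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chi, Gan, Cheng and Chen proposed a predictor-corrector interior-point algorithm (PC IPA), based on $\varphi(t)=t^{5/2}$, for the $P_*(\kappa)$-weighted horizontal linear complementarity problem (WHLCP). We derive their iteration bound from three short lemmas. The search directions, step lengths and hypotheses are theirs: a positive weight $\omega$ and a strictly feasible starting point with $x^0s^0\ge\omega$. Their paper specifies the target vector in two incompatible ways. Our proof uses the target given by their definition of the central path. For the other one, which is printed in their pseudocode, an example shows that the theorem is false.

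**Keywords:** predictor-corrector interior-point algorithm, weighted horizontal linear complementarity problem, inexact Newton step, iteration bound

**Mathematics Subject Classification:** 90C33, 90C51

## 1 Introduction

Weighted complementarity problems were introduced by Potra [1] as a model for equilibrium problems. Given $Q,R\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and a weight $\omega\ge0$, the WHLCP is the system

$$Qx+Rs=b,\qquad xs=\omega,\qquad (x,s)\ge0. \tag{1.1}$$

Potra gave interior-point algorithms for the monotone case [1] and the sufficient case [2]. Darvay [13] obtained search directions by an algebraic equivalent transformation (AET) of the centering equation. Grimes and Achache [9] applied this technique, with $\varphi(t)=t^{5/2}$, to monotone linear complementarity problems. Chi, Yang and Chen [11, 12] studied AET-based predictor and corrector steps for $P_*(\kappa)$-weighted linear complementarity problems.

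For (1.1), Chi, Gan, Cheng and Chen [10] combined the $t^{5/2}$ corrector with a damped affine-scaling predictor. Their main result is the iteration bound [10, Theorem 3.14]. We know of no other analysis of their algorithm. Table 1 compares their argument with the present one.

Table 1: The two analyses

| | [10] | This paper |
|---|---|---|
| Proximity measure | $\lVert v^{-4}-v\rVert$, with $v=\sqrt{xs/\omega(t)}$ | a constant multiple of $\lVert xs-\omega(t)\rVert$ |
| Effect of one iteration | nested nonlinear estimates | one linear recurrence and one lower bound |
| Auxiliary results | ten lemmas, three corollaries | three lemmas |
| Dimension | $n\ge2$ | $n\ge1$ |

The contributions are as follows.

i) We prove the bound of [10, Theorem 3.14] with an explicit constant. As there, $(Q,R)$ is a $P_*(\kappa)$-pair and the starting point is strictly feasible with $x^0s^0\ge\omega>0$. The target is $\omega(t)=tx^0s^0+(1-t)\omega$, as defined in [10, (2.1)]. The proof invokes no outside result.

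ii) The pseudocode in [10] updates the target by a different rule. We show that the algorithm need not terminate under that rule, so this one assignment has to be corrected.

The ingredients have precedents. Potra [1, 2] measures proximity by the unscaled residual $\|xs-\omega(t)\|$. Lemma 3.1 is a classical estimate [6, 7], and its proof follows the monotone case in [5, Lemma 4.1]. We treat the corrector as an inexact Newton step, in the manner of Gondzio's analysis for convex quadratic programming [3]. Illés, Rigó and Török [8] control AET directions by pointwise inequalities; see also [4]. The inequality $f\ge0$ in the proof of Lemma 3.2 also appears in [10, (3.7)]. What we add is the invariant (3.3), which pairs the residual with a componentwise lower bound and accommodates the step length of [10].

Section 2 describes the algorithm, Section 3 proves the bound, and Section 4 gives the counterexample.

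**Conventions** Products, quotients, powers, absolute values, scalar functions and inequalities act on vectors componentwise. The all-ones vector is $e$, and $\|\cdot\|$ is the Euclidean norm. The extreme components of $u$ are $\min u$ and $\max u$.

## 2 The PC IPA for $P_*(\kappa)$-WHLCP

### 2.1 Central path

For $\kappa\ge0$, the pair $(Q,R)$ is a $P_*(\kappa)$-pair if

$$Qu+Rr=0\quad\Longrightarrow\quad(1+4\kappa)\sum_{u_ir_i>0}u_ir_i+\sum_{u_ir_i<0}u_ir_i\ge0. \tag{2.1}$$

Let $\mathcal F^+=\{(x,s): Qx+Rs=b,\ x>0,\ s>0\}$. An *$\varepsilon$-solution* is a point of $\mathcal F^+$ with $\|xs-\omega\|\le\varepsilon$. We assume throughout that

- $(Q,R)$ is a $P_*(\kappa)$-pair;
- $(x^0,s^0)\in\mathcal F^+$ and $x^0s^0\ge\omega>0$.

Put $m=\min\omega$ and $M=\max(x^0s^0)$, and define

$$\widetilde\kappa=\Big(\frac14+\kappa\Big)\frac Mm-\frac14,\qquad \gamma=\frac m{1+4\kappa}=\frac M{1+4\widetilde\kappa}.$$

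The constant $\widetilde\kappa$ is that of [10, (3.1)]. Its definition already requires $\omega>0$.

The central path is given by $xs=\omega(t)$, where the target is

$$\omega(t)=tx^0s^0+(1-t)\omega,\qquad t\in(0,1]. \tag{2.2}$$

The vector $\omega(t)$ is nondecreasing in $t$, and

$$\gamma e\le me\le\omega(t)\le Me. \tag{2.3}$$

### 2.2 Search directions

Given $(x,s)\in\mathcal F^+$ and $a\in\mathbb R^n$, the *step with right-hand side $a$* leads to $(x^+,s^+)=(x+\Delta x,s+\Delta s)$, where

$$Q\Delta x+R\Delta s=0,\qquad s\Delta x+x\Delta s=a. \tag{2.4}$$

The corrector is Newton's step for the equation $(xs/\omega(t))^{5/2}=e$. Its right-hand side is

$$a^c=\tfrac25\,\omega(t)\,(u^{-3/2}-u),\qquad u=\frac{xs}{\omega(t)}. \tag{2.5}$$

The predictor starts at the corrected point $(x^c,s^c)$ and uses the direction with right-hand side $-x^cs^c$, damped by $\theta t$. By linearity, it is the step with right-hand side

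$$a^p=-\theta t\,x^cs^c. \tag{2.6}$$

These are the steps (2.15)–(2.16) and (2.19)–(2.20) of [10], written without scaling.

### 2.3 The algorithm

**Algorithm 1** PC IPA for $P_*(\kappa)$-WHLCP

> Set $(x,s)=(x^0,s^0)$ and $t=1$. While $\|xs-\omega\|>\varepsilon$, repeat:
>
> 1. Set $\theta=\dfrac{1+t}{4\sqrt{10n}\,(1+4\widetilde\kappa)}$ and compute $\omega(t)$ from (2.2).
> 2. From $(x,s)$, take the step with right-hand side (2.5) to get $(x^c,s^c)$.
> 3. From $(x^c,s^c)$, take the step with right-hand side (2.6) to get $(x^p,s^p)$.
> 4. Set $t_p=(1-\theta)t$ and replace $(x,s,t)$ by $(x^p,s^p,t_p)$.

**Remark 2.1.** By (2.2), the next target is

$$\omega(t_p)=\omega(t)-\theta t\,(x^0s^0-\omega). \tag{2.7}$$

The pseudocode of [10] assigns $\omega(t_p)=(1-\theta t)\omega(t)$ instead. Already at $t=1$ the two values differ by $\theta\omega\ne0$. The argument in [10] relies on both: its Lemma 3.11 uses the assignment, and its Lemma 3.13 also uses (2.2). Algorithm 1 drops the assignment and changes nothing else.

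**Remark 2.2.** Theorem 3.14 of [10] also fixes a threshold $\tau=1/(\sqrt6(1+4\widetilde\kappa))$. This number plays no part in the loop. The algorithm only requires the starting point to lie within proximity $\tau$ of the central path, which is automatic because $x^0s^0=\omega(1)$.

## 3 Analysis of the algorithm

We measure proximity by

$$E(x,s;t)=\frac{\|xs-\omega(t)\|}{\gamma}.$$

The first lemma serves for both steps.

**Lemma 3.1.** *Let $(x,s)\in\mathcal F^+$, $a\in\mathbb R^n$ and $B=(1+4\kappa)\sum_i a_i^2/(x_is_i)$. Then (2.4) has a unique solution, and $y=\Delta x\Delta s$ satisfies*

$$x^+s^+=xs+a+y,\qquad y\ge-\frac B4\,e,\qquad \|y\|\le\frac B{\sqrt8}.$$

*If $xs+a\ge0$ and $x^+s^+>0$, then $(x^+,s^+)\in\mathcal F^+$.*

*Proof.* Consider any solution of (2.4). Expanding $x^+s^+$ gives the identity. Moreover,

$$4x_is_iy_i=4(s_i\Delta x_i)(x_i\Delta s_i)\le a_i^2.$$

So the positive components of $y$ sum to at most $B/(4(1+4\kappa))\le B/4$. By (2.1), the absolute values of the negative components sum to at most $B/4$. Hence $y\ge-(B/4)e$ and $\|y\|^2\le2(B/4)^2$.

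If $a=0$, then $y=0$. The numbers $s_i\Delta x_i$ and $x_i\Delta s_i$ then have zero sum and zero product, so both vanish. Thus the square system (2.4) is nonsingular.

Under the last hypothesis, $x_i^+$ and $s_i^+$ have the same sign. This sign is positive because $sx^++xs^+=2xs+a>0$. Finally, $Qx^++Rs^+=b$ by (2.4). □

### 3.1 The corrector step

The corrector contracts the residual by a fixed factor.

**Lemma 3.2.** *Let $(x,s)\in\mathcal F^+$ and $t\in(0,1]$. Suppose that $xs\ge\frac45\omega(t)$ and $E:=E(x,s;t)\le\frac27$. Then*

$$(x^c,s^c)\in\mathcal F^+,\qquad x^cs^c\ge\tfrac{26}{27}\,\omega(t),\qquad E(x^c,s^c;t)\le\tfrac25E.$$

*Proof.* Write $w=\omega(t)$ and $u=xs/w$. By (2.5),

$$xs+a^c=w+wf(u),\qquad\text{where } f(\varsigma)=\tfrac25\varsigma^{-3/2}+\tfrac35\varsigma-1.$$

The function $f$ is convex on $(0,\infty)$, with $f(1)=f'(1)=0$ and

$$f\big(\tfrac45\big)=\tfrac{\sqrt5}4-\tfrac{13}{25}<\tfrac1{25},\qquad f\big(\tfrac43\big)=\tfrac{3\sqrt3}{20}-\tfrac15<\tfrac1{15}.$$

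Therefore $0\le f(\varsigma)\le\frac15|\varsigma-1|$ on $[\frac45,\frac43]$. Each $u_i$ lies in this interval, since $u_i\ge\frac45$ and $|u_i-1|\le E<\frac13$ by (2.3). Thus

$$0\le wf(u)\le\tfrac15|xs-w|. \tag{3.1}$$

In particular, $\|a^c\|\le\frac65\gamma E$. Since $xs\ge\frac45me$ and $1+4\kappa=m/\gamma$, Lemma 3.1 applies with $B\le\frac95\gamma E^2$, and $x^cs^c=w+wf(u)+y$. From (2.3), (3.1) and $E\le\frac27$ we get

$$x^cs^c\ge\Big(1-\frac9{20}E^2\Big)w\ge\frac{26}{27}\,w,\qquad E(x^c,s^c;t)\le\Big(\frac15+\frac{9E}{5\sqrt8}\Big)E\le\frac25E.$$

As $xs+a^c\ge w>0$, Lemma 3.1 also gives strict feasibility. □

### 3.2 The predictor step

The predictor and the change of target together add at most a multiple of $t$ to the residual. The choice of $\theta$ gives

$$\theta\le\frac{\gamma}{\sqrt{40n}\,M}\le\frac1{\sqrt{40}}<0.16. \tag{3.2}$$

**Lemma 3.3.** *Let $(x^c,s^c)\in\mathcal F^+$ and $t\in(0,1]$. Suppose that $x^cs^c\ge\frac{26}{27}\omega(t)$ and $E_c:=E(x^c,s^c;t)\le\frac18$. Then*

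$$(x^p,s^p)\in\mathcal F^+,\qquad x^ps^p\ge\tfrac45\,\omega(t_p),\qquad E(x^p,s^p;t_p)\le E_c+0.17\,t.$$

*Proof.* Write $w=\omega(t)$ and $h=\theta t$. By (2.3) and $E_c\le\frac18$, we have $x^cs^c\le\frac98Me$. By (3.2), Lemma 3.1 applies to $a^p=-hx^cs^c$ with

$$B=\frac m\gamma\,h^2\sum_ix_i^cs_i^c\le\frac m\gamma\cdot\frac{\gamma^2t^2}{40nM^2}\cdot\frac{9nM}8\le\frac9{320}\gamma t.$$

So $x^ps^p=(1-h)x^cs^c+y$, where $y\ge-0.008\,w$ and $\|y\|\le0.01\,\gamma t$. Hence

$$x^ps^p\ge\big(0.84\cdot\tfrac{26}{27}-0.008\big)w\ge\tfrac45w\ge\tfrac45\omega(t_p).$$

As $x^cs^c+a^p>0$, Lemma 3.1 gives strict feasibility. Next, by (2.7),

$$x^ps^p-\omega(t_p)=(1-h)(x^cs^c-w)+h\big[(x^0s^0-\omega)-w\big]+y.$$

Both $x^0s^0-\omega$ and $w$ lie in $[0,M]^n$. By (3.2), the middle term therefore has norm at most $h\sqrt nM\le0.16\,\gamma t$. The triangle inequality gives the last assertion. □

### 3.3 Iteration bound

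**Theorem 3.4.** *Let $(Q,R)$ be a $P_*(\kappa)$-pair, and let $(x^0,s^0)\in\mathcal F^+$ satisfy $x^0s^0\ge\omega>0$. Then Algorithm 1, with the target (2.2), is well defined and all its iterates are strictly feasible. If $\varepsilon\ge\|x^0s^0-\omega\|$, it stops at once. For any smaller $\varepsilon>0$, it returns an $\varepsilon$-solution of (1.1) after at most*

$$\Big\lceil4\sqrt{10n}\,(1+4\widetilde\kappa)\,L\Big\rceil=O\big((1+4\widetilde\kappa)\sqrt n\,L\big)$$

*iterations, where*

$$L=\log\frac{\frac{2}{5(1+8\widetilde\kappa)}\max(x^0s^0)+\|x^0s^0-\omega\|}{\varepsilon}.$$

*Proof.* Let $(x^k,s^k,t_k)$ be the state after $k$ iterations, and put $E_k=E(x^k,s^k;t_k)$. We claim that

$$(x^k,s^k)\in\mathcal F^+,\qquad x^ks^k\ge\tfrac45\omega(t_k),\qquad E_k\le\min\big\{\tfrac27,\tfrac25t_k\big\}. \tag{3.3}$$

This holds for $k=0$, because $x^0s^0=\omega(1)$. Suppose it holds for $k$. Since $\frac25\cdot\frac27<\frac18$, Lemmas 3.2 and 3.3 apply in turn. They give the first two assertions for $k+1$, together with

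$$E_{k+1}\le\tfrac25E_k+0.17\,t_k.$$

The right side is at most $\frac4{35}+0.17<\frac27$. It is also at most $0.33\,t_k<\frac25t_{k+1}$, since $t_{k+1}\ge0.84\,t_k$. This proves (3.3).

Put $\rho=\|x^0s^0-\omega\|$ and $\sigma=\frac{2M}{5(1+8\widetilde\kappa)}$, and note that $\sigma\ge\gamma/5$. By (2.2) and (3.3),

$$\|x^ks^k-\omega\|\le\gamma E_k+\rho t_k\le(2\sigma+\rho)\,t_k. \tag{3.4}$$

It remains to estimate $t_k$. Let $\theta_*=1/(4\sqrt{10n}(1+4\widetilde\kappa))$ and $z_k=1+1/t_k$. The value of $\theta$ at $t_k$ is $\theta_*t_kz_k\ge\theta_*$, so

$$z_{k+1}=z_k+\frac{\theta}{(1-\theta)t_k}=\Big(1+\frac{\theta_*}{1-\theta}\Big)z_k\ge\frac{z_k}{1-\theta_*}\ge\exp(\theta_*)\,z_k.$$

Let $\varepsilon<\rho$ and $k\ge L/\theta_*$. Since $z_0=2$,

$$\frac1{t_k}\ge2\exp(L)-1=\frac{2\sigma+2\rho-\varepsilon}{\varepsilon}\ge\frac{2\sigma+\rho}{\varepsilon}.$$

By (3.4), the algorithm stops within $\lceil L/\theta_*\rceil$ iterations.

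Rounding up at most doubles this count. Indeed, $\rho\le\sqrt nM$ gives $\sigma/\rho\ge2\theta_*$, and so $L\ge\log(1+2\theta_*)\ge\theta_*$. □

## 4 A test problem

The following problem can be followed by hand. Take

$$Q=0,\quad R=-I,\quad b=-e,\quad x^0=s^0=e,\quad \omega=\eta e,\quad 0<\eta<1.$$

Here $(Q,R)$ is a $P_*(0)$-pair of rank $n$, and all hypotheses of [10] hold. Every step has $\Delta s=0$, so $x^+s^+=xs+a$.

i) *With the printed update, the theorem is false.* Suppose that the target is multiplied by $1-\theta t$ in each iteration. If $xs$ equals the target, the corrector does nothing, and the predictor multiplies $xs$ by the same factor $1-\theta t$. By induction, $xs$ always equals the target, and

$$x^ks^k=\prod_{j<k}(1-h_j)\,e,\qquad h_j=t_j-t_{j+1}.$$

The $h_j$ lie in $[0,\frac12]$ and sum to at most $1$. On this interval $1-h\ge4^{-h}$ by convexity, so $x^ks^k\ge\frac14e$ for all $k$. For $\eta=\frac18$ and $\varepsilon<\frac18$, the loop never ends, whatever the dimension.

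ii) *With the target (2.2), the neighbourhood of [10] is not preserved.* Lemma 3.12 of [10] maintains the inequality $\|v^{-4}-v\|\le\tau t$, where $v=\sqrt{xs/\omega(t)}$. Take $n=2$, perform one iteration of Algorithm 1, and let $\eta\to1$. Then $\theta\to1/\sqrt{80}$ and $v^2\to(1-1/\sqrt{80})e$, so

$$\|v^{-4}-v\|\to0.459\ldots,\qquad \tau t_1\to0.362\ldots$$

That lemma therefore fails once the update is corrected. The invariant (3.3) takes its place.
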